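# Constrained Submodular Maximization with Setup Costs: A Polynomial Oracle Barrier for $p$-Systems with $p>1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Can we still summarize data under a $p$-system constraint when costs are paid once per user or category, and not once per item? With ordinary knapsacks, the FANTOM algorithm has an approximation ratio independent of the size $n$ of the ground set. We show that no such guarantee is possible with a single budget of setup costs. For every fixed $p>1$, a randomized algorithm making polynomially many independence queries has ratio $\Omega(n^{1/3}/\log^{5/3}n)$, even if the objective is cardinality and all costs are equal. For fixed $p$ and a fixed number $l$ of budgets, we nearly match this with a polynomial-time $O(n^{1/3}/\log^{2/3}n)$ approximation for all non-negative submodular objectives. In the same setting, a sufficiently large constant ratio takes $2^{\Theta(\sqrt n)}$ queries. With polynomially many queries, it takes a budget larger by a factor $\Theta(\sqrt n/\log n)$. In contrast, $p$-extendible systems admit a polynomial-time $O(lp\log(p+1))$ approximation.

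## 1. Introduction

Mirzasoleiman, Badanidiyuru and Karbasi [2016] model personalized summarization as maximizing a submodular function subject to a $p$-system and $l$ knapsacks. Their algorithm, FANTOM, has ratio $O(p+l)$. In their revenue application, the items are pairs of a user and a product, and a cost is attached to each targeted user. There are two ways to collect such a cost:

- **Per item:** we pay for every product offered to the user. This is an ordinary knapsack.
- **Per group:** we pay once to reach the user, however many products we offer. We call this a *setup budget*.

This paper asks how far FANTOM's guarantee extends to the second rule. In the simplest case, the ground set $E$ is partitioned into known groups, $\mathcal I$ is a $p$-system, and we want to solve

$$\max |S|\quad\text{s.t.}\quad S\in\mathcal I,\quad S\text{ touches at most }k\text{ groups}.\tag{1}$$

Each constraint is easy alone. Greedy is a $p$-approximation for the first, and sorting solves the second. We prove that together they are polynomially hard to approximate in the oracle model, for every fixed $p>1$. This includes systems on which greedy is within one percent of optimal on every subset of $E$.

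We nearly determine the trade-off between the ratio $\alpha$, the factor $\beta$ by which the budget may be exceeded, and the number of queries. It is governed by

$$\Psi=\sqrt{\frac{n}{\alpha^3\beta^2}}.\tag{2}$$

For fixed $p>1$, Problem (1) needs $2^{\Omega(\Psi/\log^{3/2}(2\alpha))}/(2n)-1$ queries (Theorem 5.4). Conversely, time $2^{\Psi}\mathrm{poly}(n,l)$ suffices for ratio $O(p^2l\alpha)$, for any non-negative submodular objective and $l$ setup budgets (Theorem 6.2).

The barrier disappears for $p$-extendible systems, which include intersections of $p$ matroids (Theorem 6.1). With ordinary knapsacks, the known guarantees for these two classes differ only in lower-order terms. With one setup budget, their approximability differs by a polynomial factor.

## 2. Related Work

**$p$-systems with knapsacks:** FANTOM builds on Gupta et al. [2010] and Badanidiyuru and Vondrák [2014]. Its ratio was improved by Feldman et al. [2023], and further for monotone objectives by Li et al. [2022]. Without knapsacks, Aggarwal [2026] obtains $p+(1+o(1))\log p$ for non-monotone objectives. The oracle lower bounds of Badanidiyuru and Vondrák and of Feldman et al. are about $p$ and $p+1/2$. They carry over to setup budgets, but we know of no earlier bound for this problem that grows with $n$ when $p$ and $l$ are fixed. Table 1 gives a comparison.

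| Constraint | $l$ knapsacks [Feldman et al., 2023] | $l$ setup budgets (new) |
|---|---|---|
| $p$-extendible | $(1+\epsilon)(p+2l)+O(\sqrt l)$ | $O(lp\log(p+1))$ |
| $p$-system, in terms of $n$ | $(1+\epsilon)(p+2l)+O(\sqrt{p+l})$ | $\Omega(n^{1/3}/\log^{5/3}n)$ and $O(n^{1/3}/\log^{2/3}n)$ |
| $p$-system, in terms of $r$ | same | $\Theta(\sqrt r)$ |

*Table 1. Ratios with polynomially many queries. Here $r$ is the size of the largest feasible set. The new bounds in the last two rows are for fixed $p>1$ and $l\ge1$.*

**Costs that are not additive:** Knapsack problems with setups are classical [Michel et al., 2009]. Two-stage submodular maximization [Balkanski et al., 2016; Stan et al., 2017] can be written with a matroid and one setup budget, and has constant-factor algorithms. General submodular costs are polynomially hard [Svitkina and Fleischer, 2011; Iyer and Bilmes, 2013]. Those proofs hide a random set inside the cost function, as do Goemans et al. [2009]. We use the same indistinguishability principle, but our costs and objective are explicit. The difficulty is to hide the optimum in a system that is nearly a matroid on every subset.

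**Streaming:** Our algorithm keeps one independent set per weight class and merges them at the end. This idea comes from streaming algorithms [Crouch and Stubbs, 2014; Feldman and Haba, 2019; Haba et al., 2020]. We combine it with the density rule for budgeted problems [Khuller et al., 1999]. Buchbinder et al. [2026] use $p$-systems with geometrically growing layers to prove a streaming lower bound. Our lower bound places no limit on memory or on the order of access.

## 3. Problem Statement

Let $f:2^E\to\mathbb R_+$ be submodular, with $|E|=n$. Write $S+e=S\cup\{e\}$ and $f(e\mid S)=f(S+e)-f(S)$. Logarithms are in base 2.

Let $\mathcal I\subseteq2^E$ be non-empty and closed under subsets. It is a *$p$-system* if, for every $X\subseteq E$, any two maximal independent subsets of $X$ have sizes within a factor $p$. This is the standard definition; Kuhnle [2019] discusses the weaker one that considers only $X=E$. The 1-systems are the matroids.

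The family is *$p$-extendible* [Mestre, 2006] if, whenever $A\subseteq B\in\mathcal I$ and $A+e\in\mathcal I$, we can make $B+e$ independent by deleting at most $p$ elements of $B\setminus A$. Every $p$-extendible family is a $p$-system.

The ground set is partitioned into groups $G_1,\dots,G_m$. Group $g$ has a cost $c_i(g)\in[0,1]$ in each of $l\ge1$ budgets. Put

$$c_i(S)=\sum_{g:\,S\cap G_g\ne\emptyset}c_i(g),\qquad c=\sum_{i=1}^l c_i .$$

A set is *$\beta$-feasible* if it is independent and $c_i(S)\le\beta$ for all $i$. It is *feasible* if it is 1-feasible. Let OPT and $r$ be the largest value and the largest size of a feasible set.

An *$(\alpha,\beta)$-approximation* is a randomized algorithm that always returns a $\beta$-feasible set, of expected value at least $\mathrm{OPT}/\alpha$. When $\beta$ is not mentioned, it is 1. Groups and costs are given explicitly, while $f$ and $\mathcal I$ are given by value and independence oracles. Query counts are worst-case.

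## 4. Personalized Data Summarization with Setup Costs

We describe three settings in which a cost is shared by a group.

**Revenue maximization:** A group consists of all offers to one user, and its cost is the price of recruiting her. When the other constraints are matroids, as in Mirzasoleiman et al. [2016], Theorem 6.1 gives a ratio independent of $n$.

**Recommendation with subscriptions:** A group is the catalog of one provider, and one fee unlocks all of it. The independence system describes which lists the user accepts. Our lower bound shows that knowing only that these rules form a $p$-system is not enough for a general-purpose algorithm.

**Network summarization:** We want to draw a valuable set of edges without crossings, buying the edges from several data sources. Planar edge sets form a 3-system (see Feldman et al. [2023]), so Theorem 6.2 applies. Our lower bound concerns oracle access and does not assert that this particular system is hard.

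## 5. Our Lower Bound

The construction has three parts. We first define a matroid in which every affordable set is small. We then plant a large affordable set while keeping the system close to a matroid. Finally, we show that queries cannot tell the two systems apart. Proofs are in Appendix A.

### 5.1. The Reference Matroid

Take integers $\kappa,h,\beta,t\ge1$ and $\lambda\ge2$. Here $\kappa$ controls the distance from a matroid, $h$ is a number of levels, and $t$ controls the number of queries. Set

$$a=\lambda^h,\qquad D=3\kappa h,\qquad\delta=1/D,$$

$$k=\kappa at,\qquad u=2Da\beta t,\qquad r=ku.$$

There are $m=3\kappa\lambda^2ku/t$ groups, each of size $3\lambda(D+1)u$ and cost $1/k$. The objective is $f(S)=|S|$. Thus

$$n=\Theta(\kappa^5h^3\lambda^3a^3\beta^2t^2),\qquad r=6\kappa^2ha^2\beta t^2.\tag{3}$$

The levels have increasing thresholds and decreasing capacities:

$$\tau_0=0,\qquad\tau_i=(D+3i)t\quad(1\le i\le h),\qquad b_i=r/\lambda^i\quad(0\le i\le h).$$

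All of these are integers, and $\tau_h\le2Dt$. The *excess* of a vector $v\in\mathbb R_+^m$ at level $i$ is

$$\Phi_i(v)=\sum_g\max(v_g-\tau_i,0).$$

With $s_g(S)=|S\cap G_g|$, define

$$\mathcal M=\{S:\ \Phi_i(s(S))\le b_i\text{ for }0\le i\le h\}.$$

Level 0 simply says $|S|\le r$.

**Proposition 5.1.** *$\mathcal M$ is a matroid. Every $S\in\mathcal M$ that touches at most $\beta k$ groups has $|S|\le2r/a$.*

### 5.2. The Planted System

Choose a uniformly random set $K$ of $k$ groups. In each of them, independently choose a uniformly random set of $u$ elements. Let $O$ be the union of these sets, and call the elements outside $O$ *decoys*. For a set $S$, define

$$x_g=|(S\setminus O)\cap G_g|,\qquad y_g=\min\{s_g,(1+\delta)x_g\},\qquad z_g=\begin{cases}(1+\delta)x_g&g\in K,\\x_g&g\notin K.\end{cases}$$

We have $x\le y\le z\le(1+\delta)x$. Think of $y_g$ as the size for which group $g$ is charged. Planted elements are charged only in proportion to the decoys beside them. The number $z_g$ bounds the charge that further planted elements could create. Let

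$$d_i(S)=|\{g\in K:z_g(S)>\tau_i\}|,\qquad q_i=\frac{b_i}{\kappa u}=t\lambda^{h-i}.$$

A set $S$ belongs to $\mathcal I_O$ if $|S|\le r$ and, at every level $1\le i\le h$, both of the following hold:

1. $\Phi_i(y(S))\le b_i$.
2. $\Phi_i(z(S))\le b_i$ or $d_i(S)\le q_i$.

Rule 1 imitates $\mathcal M$ but admits $O$. Under this rule alone, a few decoys in every planted group could block almost all of $O$. Rule 2 prevents that. Either there is room for every future charge, or only a few planted groups are affected.

**Theorem 5.2.** *For every choice of $K$ and $O$, the family $\mathcal I_O$ is a $(1+4/\kappa)$-system, and $O$ is a feasible set of the maximum size $r$.*

### 5.3. The Query Bound

Rule 2 depends on $K$, so it could reveal the planted groups. Each level is hidden by the one before it. Level $i-1$ limits how many groups an accepted query can fill close to $\tau_i$, and with high probability at most $q_i$ of them are planted.

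**Theorem 5.3.** *Suppose a randomized algorithm makes at most $\lambda^t/n-1$ independence queries and always returns a $\beta$-feasible set. Then, for some $O$, its output on $\mathcal I_O$ has expected size at most $3r/a$.*

Many levels with $\lambda=2$ keep $n$ small, while a single level keeps $r$ small. These two choices give our main result.

**Theorem 5.4.** *Fix $p>1$ and consider Problem (1) on $p$-systems.*

*(a) There is $\eta=\eta(p)>0$ such that, for all positive integers $n,\alpha,\beta$, every $(\alpha,\beta)$-approximation for ground sets of size $n$ makes at least*

$$\frac1{2n}\,2^{\eta\Psi/\log^{3/2}(2\alpha)}-1$$

*independence queries, where $\Psi$ is given by (2).*

*(b) For every fixed $d$, an algorithm making at most $n^d$ independence queries has ratio $\Omega(\sqrt r)$ on a family of instances with $r\to\infty$.*

## 6. Our Algorithm

The algorithm has two parts. The first handles small groups, and also handles $p$-extendible systems with groups of any size. The second adds a sampling step for large groups. Proofs are in Appendix B.

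### 6.1. Bundle Greedy (BG)

Fix an order on $E$. The algorithm works on a random subset $E'$ and maintains a set $A\subseteq E'$ of weighted elements, which need not be independent. For a weighted set $X$, its *class $j$* is

$$X_j=\{e\in X:2^j\le w(e)<2^{j+1}\},\qquad j\in\mathbb Z.$$

Given $Y\subseteq(E'\cap G_g)\setminus A$, assign each $e\in Y$ the weight $w(e)=f(e\mid A\cup Y_{<e})$, where $Y_{<e}$ is the part of $Y$ before $e$. We call $Y$ a *bundle* if these weights are positive and $A_j\cup Y_j\in\mathcal I$ for all $j$. Candidates are generated in one of two modes:

- **Exhaustive:** every bundle is a candidate.
- **Scan:** each group has one candidate. We go through its elements in order and append each one whose addition leaves a bundle.

Let $J=\lceil\log(4p)\rceil$. The routine Extract$(X)$ runs greedy for $\mathcal I$ by decreasing weight. It does so once on $X$, and once on $\bigcup_{j\equiv i\ (\mathrm{mod}\ J)}X_j$ for each residue $i$. It returns the heaviest result.

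**Algorithm 1** BG: Bundle Greedy

1. Form $E'$ by keeping each element independently with probability $1/2$. Set $A=\emptyset$ and $\mathit{paid}=0$.
2. While $\mathit{paid}\le\beta$ and a non-empty candidate exists:
   - Choose a non-empty candidate $Y$, in group $g$, that maximizes $w(Y)/c(g)$. The ratio is infinite if $c(g)=0$.
   - Add $Y$ to $A$, fixing its weights, and add $c(g)$ to $\mathit{paid}$.
3. Let $Y^*$ be the last bundle added, or $\emptyset$ if there is none.
4. Return the heavier of Extract$(A\setminus Y^*)$ and Extract$(Y^*)$.

**Theorem 6.1.** *For $\beta\ge1$, BG returns a $\beta$-feasible set $S$ such that every $C\in\mathcal I$ satisfies*

$$f(C)\le\gamma\,(1+c(C)/\beta)\,\mathbb E f(S),$$

*in each of the following cases.*

*(a) On a $p$-system with groups of size at most $t$, exhaustive mode has $\gamma=32p(2p+1)$ and takes time $2^t\mathrm{poly}(n,l)$.*

*(b) On a $p$-extendible system, scan mode has $\gamma=16J(2p+1)$ and takes polynomial time. In particular, it is an $O(lp\log(p+1))$ approximation.*

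### 6.2. Split and Sample

Without knapsacks, FANTOM is a polynomial-time $O(p)$ approximation for non-negative submodular maximization over a $p$-system [Mirzasoleiman et al., 2016, Proposition 5.4]. We use it in this form, on unions of groups that we can afford.

**Algorithm 2** Split and Sample

**input** Positive integers $\alpha,\beta$. Let $t=\lceil\Psi\rceil$.

1. Cut each $G_g$ into $\lceil|G_g|/t\rceil$ pieces of size at most $t$. Give each piece the full costs of $g$. Run exhaustive BG with the pieces as groups.
2. Run FANTOM on each single group.
3. Call a group *large* if it has more than $\alpha\beta t$ elements. Divide the large groups into at most $\alpha$ non-empty batches of at most $\alpha\beta t$ groups each.
4. For each batch, repeat $3\cdot2^t$ times:
   - Select each group independently with probability $\min\{1,1/(2\alpha t\,c(g))\}$.
   - If their total $c$-cost is at most $\beta$, run FANTOM on their union.
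5. Return the best set found.

Step 3 is possible because $n\le\alpha^3\beta^2t^2$, so there are at most $\alpha^2\beta t$ large groups.

**Theorem 6.2.** *For a non-negative submodular function, a $p$-system and $l$ setup budgets, Algorithm 2 is an $\big(O(p^2l\min\{\alpha,\sqrt r\}),\beta\big)$-approximation. It takes time $2^\Psi\mathrm{poly}(n,l)$.*

**Corollary 6.3.** *Fix $p>1$ and $l\ge1$.*

*(a) With polynomially many queries, the best ratio is $\Omega(n^{1/3}/\log^{5/3}n)$ and $O(n^{1/3}/\log^{2/3}n)$. As a function of $r$, it is $\Theta(\sqrt r)$.*

*(b) Every sufficiently large constant ratio has query complexity $2^{\Theta(\sqrt n)}$.*

*(c) Polynomially many queries achieve such a ratio if and only if the budgets may be exceeded by a factor $\beta=\Omega(\sqrt n/\log n)$.*

There are two direct ways to turn a setup budget into a knapsack and then call FANTOM. Both fail even when every set is independent.

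**Bad example for full charging.** Charge each element the cost of its group. With one group of cost 1 and $f(S)=|S|$, the knapsack admits one element, while $\mathrm{OPT}=n$.

**Bad example for cost sharing.** Divide each group's cost evenly among its elements. Take $\sqrt n$ groups of size $\sqrt n$ and cost 1, and let $f$ count the groups touched. A constant-factor solution to the knapsack problem exceeds the true budget by a factor $\Omega(\sqrt n)$.

## 7. Conclusion

A guarantee independent of $n$ survives setup costs for $p$-extendible systems. In the oracle model, it fails for $p$-systems as soon as $p>1$, and the optimal ratio becomes $n^{1/3}$ up to logarithmic factors. A factor $\log n$ remains between our two bounds on this ratio. We have not optimized the dependence on $p$ and $l$.

## Appendix A. Proofs for Section 5

We repeatedly use the identity

$$\sum_gv_g=\sum_g\min(v_g,\tau_i)+\Phi_i(v).\tag{4}$$

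### Proof of Proposition 5.1

The family $\mathcal M$ is closed under subsets. Let $S\ne X$ be a maximal independent subset of $X$. Let $i$ be the smallest level violated by any $S+e$ with $e\in X\setminus S$. By integrality, $\Phi_i(s(S))=b_i$, and every group meeting $X\setminus S$ has $s_g(S)\ge\tau_i$.

Every independent $B\subseteq X$ therefore satisfies $\min(s_g(B),\tau_i)\le\min(s_g(S),\tau_i)$ for all $g$. It also satisfies $\Phi_i(s(B))\le b_i$. By (4), $|B|\le|S|$, so $\mathcal M$ is a matroid.

If $S\in\mathcal M$ touches at most $\beta k$ groups, (4) at level $h$ gives

$$|S|\le\beta k\tau_h+b_h\le2D\beta kt+r/a=2r/a.\qquad\blacksquare$$

### Proof of Theorem 5.2

The quantities $x,y,z,d_i$ are non-decreasing in $S$, so $\mathcal I_O$ is closed under subsets. They all vanish on $O$, which has size $r$ and touches $k$ groups. Hence $O$ is feasible and has maximum size.

Let $S$ be a maximal independent subset of $X$, and let $B\subseteq X$ be independent. We show that $|B|\le(1+4/\kappa)|S|$. This is clear if $S=X$ or $|S|=r$. Otherwise every $e\in X\setminus S$ is *blocked* at some level $j\ge1$, meaning that $S+e$ violates a rule at that level. Let $i$ be the smallest level at which any such element is blocked. Write $x=x(S)$.

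**Step 1: groups with a blocked element are nearly full.** Suppose $e\in G_g$ is blocked at level $j\ge i$. Then

$$z_g(S+e)>\tau_j,\tag{5}$$

since otherwise adding $e$ changes none of $\Phi_j(y)$, $\Phi_j(z)$ and $d_j$. Consequently,

$$(1+\delta)(x_g+1)>\tau_i\ge D+3\ge(1+\delta)(D+1).$$

So $x_g>D$, which gives $\delta x_g>1$ and $\delta|S|>1$. The first inequality in the display also gives

$$\tau_i-x_g<\delta x_g+2\le3\delta x_g.\tag{6}$$

**Step 2: level $i$ is nearly exhausted.** Take $e$ blocked at level $i$. Since $y\le z$, a violation of either rule implies $\Phi_i(z(S+e))>b_i$. Using $z\le(1+\delta)x$ for the set $S+e$, we get

$$b_i<\Phi_i(x)+\delta|S|+2\le\Phi_i(x)+3\delta|S|.\tag{7}$$

In particular $b_i\le2|S|$, because $D\ge3$.

**Step 3: counting decoys.** For every group,

$$\min(x_g(B),\tau_i)\le\min(x_g,\tau_i)+3\delta x_g.$$

Indeed, if the group meets $X\setminus S$, this follows from (6). If it does not, then $x_g(B)\le x_g$. Rule 1 for $B$ gives $\Phi_i(x(B))\le\Phi_i(y(B))\le b_i$. By (4) and (7),

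$$|B\setminus O|\le\sum_g\min(x_g,\tau_i)+3\delta|S|+b_i\le|S\setminus O|+6\delta|S|.\tag{8}$$

**Step 4: counting planted elements.** If $X\setminus S$ contains no planted element, then $|B\cap O|\le|S\cap O|$. Otherwise let $j\ge i$ be the smallest level that blocks a planted element $o\in X\setminus S$.

Adding $o$ changes neither $z$ nor $d_j$, so it is Rule 1 that fails. Therefore

$$\Phi_j(z(S))=\Phi_j(z(S+o))\ge\Phi_j(y(S+o))>b_j.$$

Rule 2 for $S$ now forces $d_j(S)\le q_j$. By (5) and the choice of $j$, every planted element of $X\setminus S$ lies in a group with $z_g(S)>\tau_j$. There are at most $q_j$ such planted groups, each with $u$ planted elements. In both cases,

$$|B\cap O|\le|S\cap O|+q_iu=|S\cap O|+b_i/\kappa\le|S\cap O|+2|S|/\kappa.\tag{9}$$

Add (8) and (9), and use $6\delta\le2/\kappa$. $\blacksquare$

### Proof of Theorem 5.3

Consider a uniformly random subset of prescribed size, with density $\theta$ in its universe. Let $N$ be the size of its intersection with a fixed set of size $s$, so $\mathbb EN=\theta s$. For every positive integer $v\ge3\lambda\,\mathbb EN$,

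$$\Pr[N\ge v]\le\binom sv\theta^v\le\left(\frac{3\theta s}{v}\right)^v\le\lambda^{-v}.\tag{10}$$

**Claim.** *For each fixed $S$, the oracles of $\mathcal M$ and $\mathcal I_O$ disagree on $S$ with probability at most $(k+h)\lambda^{-t}$.*

Both reject if $|S|>r$, so assume $|S|\le r$.

*Rule 1.* Condition on $K$, and take $g\in K$ with $s_g>\tau_1$. If $y_g\ne s_g$, then $s_g>(1+\delta)x_g$. This means that $S\cap G_g$ has more than $s_g/(D+1)$ planted elements. Their expected number is $s_g/(3\lambda(D+1))$. Apply (10) with $v=\lceil s_g/(D+1)\rceil\ge t$. The probability is at most $\lambda^{-t}$.

For $g\notin K$ we have $y_g=s_g$. Groups with $s_g\le\tau_1$ contribute to neither $\Phi_i(y)$ nor $\Phi_i(s)$ for $i\ge1$. So, except with probability $k\lambda^{-t}$, we have $\Phi_i(y)=\Phi_i(s)$ for all $i\ge1$. In that event Rule 1 holds at all levels exactly when $S\in\mathcal M$. This proves the claim for $S\notin\mathcal M$.

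*Rule 2.* Let $S\in\mathcal M$ and $1\le i\le h$. A group counted by $d_i(S)$ satisfies

$$s_g\ge x_g>(1-\delta)\tau_i\ge\tau_i-2t\ge\tau_{i-1}+t.$$

Thus $d_i(S)\le|K\cap H_i|$, where $H_i=\{g:s_g>\tau_{i-1}+t\}$ does not depend on the random choices. Level $i-1$ of $\mathcal M$ gives $|H_i|\le b_{i-1}/t=\lambda b_i/t$. Hence

$$\mathbb E|K\cap H_i|\le\frac km\cdot\frac{\lambda b_i}{t}=\frac{q_i}{3\lambda}.$$

By (10), $\Pr[d_i(S)>q_i]\le\lambda^{-q_i}\le\lambda^{-t}$. A union bound over the $h$ levels proves the claim.

Now fix the algorithm's random bits and run it on $\mathcal M$. Its queries and its output form a fixed list of at most $\lambda^t/n$ sets. The two oracles agree on the whole list except with probability $(k+h)/n$. This is at most $1/a$, since $m\ge2k\ge k+h$ and each group has at least $a$ elements.

When the oracles agree, the run on $\mathcal I_O$ is identical. Its output lies in $\mathcal M$ and has size at most $2r/a$ by Proposition 5.1. Otherwise the output has size at most $r$. The expected size over $O$ and the random bits is therefore at most $3r/a$, and some $O$ attains this bound. $\blacksquare$

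### Proof of Theorem 5.4

Take $\kappa=\lceil4/(p-1)\rceil$, so that every $\mathcal I_O$ is a $p$-system.

(a) Let $\lambda=2$, and choose $h$ with $3\alpha<a=2^h\le6\alpha$. By (3), the construction has at most $\eta^{-2}\alpha^3\beta^2t^2\log^3(2\alpha)$ elements, for some $\eta=\eta(p)>0$. Set

$$t=\lfloor\eta\Psi/\log^{3/2}(2\alpha)\rfloor.$$

If $t=0$, the claimed bound is trivial. Otherwise the construction has at most $n$ elements. Pad it to size $n$ with elements that belong to no independent set. Since $3r/a<r/\alpha$, Theorem 5.3 shows that more than $2^t/n-1$ queries are needed. This implies the bound.

(b) We may assume $d$ is an integer. Take $h=\beta=1$ and $t=6d+7$, and let $\lambda=a$ grow. By (3), $n=\Theta(a^6)$ and $r=\Theta(a^2)$. For large $a$ we have $n^d\le a^t/n-1$. Theorem 5.3 gives ratio at least $a/3=\Omega(\sqrt r)$. $\blacksquare$

## Appendix B. Proofs for Section 6

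We use three facts.

- **(P)** In a $p$-system, let $T,Z\in\mathcal I$ be disjoint, with $T+e\notin\mathcal I$ for all $e\in Z$. Then $|Z|\le p|T|$, because $T$ is maximal in $T\cup Z$.
- **(X)** In a $p$-extendible system, let $T,Z,Y$ be disjoint, with $T\cup Z$ and $T\cup Y$ independent. Then deleting at most $p|Y|$ elements of $Z$ makes $T\cup Z\cup Y$ independent. This follows by inserting the elements of $Y$ one at a time.
- **(S)** Let $F$ be non-negative and submodular. If a random set $R$ contains each element with probability at most $1/2$, not necessarily independently, then $\mathbb EF(R)\ge F(\emptyset)/2$ [Buchbinder et al., 2014, Lemma 2.2].

### Proof of Theorem 6.1

There are at most $n$ iterations, which gives the running times. The set $A\setminus Y^*$ has $c$-cost at most $\beta$, and $Y^*$ lies in one group. So the output is $\beta$-feasible.

At all times, each $A_j$ is independent and $f(A)=f(\emptyset)+w(A)$. By submodularity, every $S\subseteq A$ has

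$$f(S)\ge f(\emptyset)+w(S).\tag{11}$$

Let $W$ be the final weight of $A$, and put $\rho=W/\beta$.

**Step 1: a moment with no dense candidate.** At some moment, every candidate $Y$ in every group $g$ has $w(Y)\le\rho\,c(g)$. If the loop ends for lack of non-empty candidates, take its end. Otherwise the total paid exceeds $\beta$, so some chosen bundle had ratio at most $\rho$. Take the moment just before it was chosen. In Steps 2 and 3, $A$ denotes the set at this moment.

**Step 2: counting rejected elements.** Let $C'=C\cap E'$. For every group $g$ touched by $C$, we choose a possibly empty candidate $Y^g$. Let $Y=\bigcup_gY^g$, where each element keeps the weight it has in its own bundle. For $e\in C'\setminus(A\cup Y)$ in group $g$, put

$$v(e)=f(e\mid A\cup Y^g_{<e}).$$

Let $Z_j$ consist of these elements with $2^j\le v(e)<2^{j+1}$. We choose the candidates so that

$$|Z_j|\le p(|A_j|+|Y_j|)\quad\text{for all }j.\tag{12}$$

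*Exhaustive mode.* Start with all $Y^g$ empty and go through $C'\setminus A$ in order. For an element $e$ of group $g$, compute $f(e\mid A\cup Y^g)$. If this is positive, lies in class $j$, and $A_j\cup Y_j+e\in\mathcal I$, add $e$ to $Y^g$. This test uses the elements chosen so far from *all* groups.

Each $Y^g$ is a bundle, since $\mathcal I$ is closed under subsets. At the end, $A_j\cup Y_j$ is independent and blocks every element of $Z_j\subseteq C$. So (P) gives (12).

*Scan mode.* Let $Y^g$ be the candidate of group $g$. By (X) with $T=\emptyset$, there is $Z'\subseteq Z_j$ with $A_j\cup Z'\in\mathcal I$ and $|Z_j\setminus Z'|\le p|A_j|$.

For each $g$, apply (X) to the sets $A_j$, $Z'\cap G_g$ and $Y^g_j$. The scan rejected every element of $Z'\cap G_g$, so none of them can be added to $A_j\cup Y^g_j$. All of them must be deleted, and hence $|Z'\cap G_g|\le p|Y^g_j|$. Summing over $g$ gives (12).

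**Step 3: $W$ is large.** By (12), the positive values $v(e)$ sum to at most $2p(w(A)+w(Y))$. Step 1 gives $w(Y)\le\rho\,c(C)$. By submodularity,

$$\begin{aligned}f(C'\cup A\cup Y)&\le f(A)+w(Y)+\sum_ev(e)\\&\le f(\emptyset)+(2p+1)(1+c(C)/\beta)\,W.\end{aligned}$$

Conditioned on $C'$, the set $(A\cup Y)\setminus C'\subseteq E'\setminus C$ contains each element with probability at most $1/2$. Apply (S) to $R\mapsto f(C'\cup R)$, and then to $R\mapsto f(C\setminus R)$. This gives

$$\mathbb Ef(C'\cup A\cup Y)\ge\tfrac12\,\mathbb Ef(C')\ge\tfrac14f(C).$$

Therefore

$$f(C)\le4f(\emptyset)+4(2p+1)(1+c(C)/\beta)\,\mathbb EW.\tag{13}$$

**Step 4: extraction.** One of the two sets passed to Extract, call it $X$, has weight at least $W/2$. Each $X_j$ is independent.

Let $T$ be the greedy solution on $X$, and let $T_{\ge j}$ be its part in classes $j$ and above. This part is maximal in $X_{\ge j}\supseteq X_j$, so $|X_j|\le p|T_{\ge j}|$. Hence

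$$w(X)\le p\sum_j2^{j+1}|T_{\ge j}|\le4p\,w(T).$$

So the output satisfies $W\le8p\,w(S)$.

For a $p$-extendible system, let $T$ instead be the greedy solution on the heaviest residue class modulo $J$. That class has weight at least $w(X)/J$. For $j$ in this residue class, apply (X) to $T_j$, $X_j\setminus T_j$ and $T_{>j}$. Greedy rejected all of $X_j\setminus T_j$, so $|X_j\setminus T_j|\le p|T_{>j}|$. The total rejected weight is thus at most

$$p\sum_{e\in T}w(e)\sum_{d\ge1}2^{1-dJ}=\frac{2p}{2^J-1}\,w(T)\le w(T).$$

So $w(T)\ge w(X)/(2J)$ and $W\le4J\,w(S)$.

Combining these two bounds with (11) and (13) gives the two values of $\gamma$. The last assertion follows because a feasible $C$ has $c(C)\le l$. $\blacksquare$

### Proof of Theorem 6.2

Cutting groups into pieces can only increase the cost of a set, so every set found is $\beta$-feasible. The time bound is immediate. Let $C$ be an optimal feasible set, so $c(C)\le l$. Let $V$ be the expected value of the output. We use that non-negative submodular functions are subadditive.

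**Small groups.** Each group that is not large is cut into at most $\alpha\beta$ pieces. The part of $C$ in these groups therefore costs at most $\alpha\beta l$ in Step 1. By Theorem 6.1(a), its value is $O(p^2l\alpha)V$.

**Large groups.** We partition the large groups touched by $C$ into *chunks*. Each group of cost more than $1/(8\alpha)$ is a chunk by itself. Within each batch, pack the remaining groups greedily into chunks of cost at most $1/(4\alpha)$. All chunks, except at most one per batch, cost more than $1/(8\alpha)$. So there are at most $8l\alpha+\alpha$ chunks.

It suffices to show that the part of $C$ in any one chunk $H$ has value $O(p)V$. If $H$ is a single group, Step 2 gives this. Otherwise $H$ costs at most $1/(4\alpha)\le\beta/4$.

Consider one trial in the batch of $H$. Since $\min\{1,1/x\}\ge\exp(-x)$, the trial selects all of $H$ with probability at least

$$\exp\Big(-2\alpha t\sum_{g\in H}c(g)\Big)\ge\exp(-t/2)\ge2^{-t}.$$

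Independently, the other selected groups have expected cost at most $\alpha\beta t/(2\alpha t)=\beta/2$. By Markov's inequality, they cost at most $3\beta/4$ with probability at least $1/3$.

Among the $3\cdot2^t$ trials, with probability at least $1/2$, one therefore runs FANTOM on a union of groups containing $H$. This proves the bound for $H$. Summing over all parts gives $f(C)=O(p^2l\alpha)V$.

**The bound in terms of $r$.** We may assume $r\ge1$. The set $C$ touches at most $l\sqrt r$ groups of cost more than $1/\sqrt r$. By Step 2, its part in these groups has value $O(pl\sqrt r)V$. The rest of $C$ touches at most $r$ pieces, of total cost at most $\sqrt r$. By Theorem 6.1(a), it has value $O(p^2\sqrt r)V$. $\blacksquare$

### Proof of Corollary 6.3

The lower bounds extend to $l$ budgets by adding budgets with zero costs.

(a) With $\beta=1$ and polynomially many queries, Theorem 5.4(a) forces $n/\alpha^3=O(\log^2n\,\log^3(2\alpha))$. Hence $\alpha=\Omega(n^{1/3}/\log^{5/3}n)$. Theorem 6.2 with $\alpha=\lceil(n/\log^2n)^{1/3}\rceil$ has $\Psi\le\log n$ and gives the upper bound. The statement about $r$ follows from Theorems 5.4(b) and 6.2.

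(b), (c) Theorem 6.2 with $\alpha=1$ gives ratio $O(p^2l)$ with $2^{\sqrt n/\beta}\mathrm{poly}(n)$ queries. By Theorem 5.4(a), every constant ratio needs $2^{\Omega(\sqrt n/\beta)}/(2n)-1$ queries. Setting $\beta=1$ gives (b). Both bounds are polynomial exactly when $\beta=\Omega(\sqrt n/\log n)$, which gives (c). $\blacksquare$
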